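# Optimal Power Allocation over Gilbert-Elliott Channels: Which Decision Regions Are Connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with two identical, positively correlated Gilbert-Elliott channels may split its power evenly, bet on either channel, or stay idle. Jiang, Tang and Krishnamachari stated that all four decision regions of the discounted optimal policy are simply connected. We decide this statement region by region. The two betting regions are contractible for all parameters of their model, whereas the balanced region and the idle region can each be disconnected. The balanced region is contractible whenever the extra loss from splitting power over two bad channels is at most the extra reward from splitting it over two good ones. This is the best possible condition on these two quantities, at every discount factor in $(0,1)$. Under one further explicit inequality, all four regions are contractible and the diagonal has one or two thresholds. For $N$ independent channels with arbitrary transition probabilities, we give a sufficient condition on the rewards alone for the region where all channels are used to be contractible. Without it, that region can be disconnected for every $N\ge2$.

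## I. Introduction

When a channel has memory, a transmission both carries data and reveals something about later slots. A power allocation policy must weigh these two benefits. The shape of its decision regions determines whether it can be described by a few thresholds.

We consider the model of Jiang, Tang and Krishnamachari [1], which has two identical Gilbert-Elliott channels and four actions. Their main theorem [1, Theorem 3] states that each decision region is simply connected and extends from a vertex of the belief square, and that a bet is never placed on the channel with the smaller belief. They also conclude that the diagonal has one or two thresholds. The proof relies on [1, Lemma 1], which asserts that each action value is affine in the belief of an unused channel. That lemma is false, and we show that the theorem itself needs correction.

The closest other works are the three-action model of [2] and the $N$-channel model of Li, Tang and Krishnamachari [3]. The latter uses the same lemma to state connectedness of all regions for three channels. Threshold policies for one channel are studied in [4]. When exactly one of several identical, positively correlated channels is used per slot, the channel with the largest belief is optimal [5]. Recent threshold and monotonicity results [6], [7] concern Lagrangian relaxations, in which the channels decouple. Disconnected regions in a different partially observed problem go back to Ross [8]. We know of no earlier counterexample to, or repair of, the structure theorems of [1] and [3].

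Our contributions are as follows.

1. For all parameters of [1], we prove that the betting regions are contractible, and we give a linear lower bound on the advantage of betting on the better channel.
2. We find a sharp condition on two reward differences under which the balanced region is contractible. Under an additional inequality we obtain the full structure stated in [1].
3. We construct open sets of parameters on which the balanced region, or the idle region, is disconnected.
4. We extend the sufficient condition for the balanced region to $N$ non-identical channels with correlations of either sign, and we disprove [3, Theorem 3].

## II. Problem Formulation

### A. Channel model and assumptions

The two channels are independent Markov chains with a good state $1$ and a bad state $0$. A channel in state $s$ is good in the next slot with probability $\lambda_s$, where $0\le\lambda_0<\lambda_1\le1$. The state of a channel is revealed at the end of a slot exactly when the channel was used in that slot.

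### B. Power allocation strategies

The *balanced* action $B_b$ gives half of the power to each channel. The *bet* $B_i$ gives all of it to channel $i$. The conservative, or *idle*, action $B_r$ uses neither channel. A channel at full power earns $R_h$ if good and loses $C_h$ if bad. At half power these amounts are $R_l$ and $C_l$. As in [1], we assume
$$R_l<R_h<2R_l,\qquad C_l<C_h<2C_l,\qquad C_l<R_l,\qquad C_h<R_h .$$
The discount factor is $\beta\in[0,1)$. Parameters meeting all these assumptions are called *admissible*. We use four positive constants:
$$e=2R_l-R_h,\quad f=2C_l-C_h,\quad m=R_h-R_l+C_l,\quad n=R_l+C_h-C_l .$$
Here $e$ is the extra reward from splitting the power over two good channels, and $f$ is the extra loss from splitting it over two bad ones. Note that
$$m+n=R_h+C_h,\qquad m-n=f-e,\qquad f<C_l<m<R_h,\qquad e<n .$$

### C. Formulation of the partially observable Markov decision problem

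The belief $(x,y)\in[0,1]^2$ lists the conditional probabilities that the channels are good. We index actions by $a\in\{1,2,b,r\}$. The immediate rewards are $g_r=0$ and
$$g_1(x,y)=g_2(y,x)=(R_h+C_h)x-C_h,\qquad g_b(x,y)=(R_l+C_l)(x+y)-2C_l .$$
An unobserved belief $p$ becomes $Tp=\lambda_0+(\lambda_1-\lambda_0)p$.

Let $V$ be the optimal discounted reward, and put $W(x,y)=\beta V(Tx,Ty)$. Call a function *biaffine* if it is affine in each variable. Let $\overline W$ be the biaffine function that agrees with $W$ at the four vertices. By discounted dynamic programming [10], $V=\max_aV_a$, where
$$\begin{gathered}V_r=W,\qquad V_b=g_b+\overline W,\\ V_1(x,y)=V_2(y,x)=g_1(x,y)+xW(1,y)+(1-x)W(0,y).\end{gathered}\tag{1}$$
Choosing a maximizing action in each slot is optimal, and value iteration from zero converges uniformly to $V$.

A *plan* chooses actions from past observations, without reference to the initial belief. Conditioning on the initial states shows that its value $J(x,y)$ is biaffine, as in [9]. At each belief, $V_a$ is the maximum of $J$ over plans that begin with $B_a$.

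## III. Structure of the Optimal Policy

### A. Properties of value function

**Lemma 1.** *The functions $V$ and $V_a$ are nondecreasing and convex in each coordinate. They are jointly continuous in the belief and the parameters for $\beta<1$. Moreover, $V$ is symmetric and nonnegative.*

*Proof.* Each step of value iteration preserves these properties, by (1). The convergence is locally uniform in the parameters. ∎

Put $D_a=V_a-V_b$ and $h_a=g_a-g_b$. The affine functions $h_1$ and $h_r$ have the following values at the vertices.

| | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $h_1$ | $f$ | $m$ | $-n$ | $-e$ |
| $h_r$ | $2C_l$ | $C_l-R_l$ | $C_l-R_l$ | $-2R_l$ |

For $s\in\{0,1\}$, let $I_s(y)=\overline W(s,y)-W(s,y)$. This is the value of observing channel 2 when channel 1 is in state $s$, and it equals $\beta\delta_{\lambda_s}(y)$ in the notation of [1]. It is concave and nonnegative, and it vanishes at $0$ and $1$. Equation (1) and convexity give
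$$D_1(x,y)=h_1(x,y)-xI_1(y)-(1-x)I_0(y),\tag{2}$$
$$D_a\le h_a,\qquad V_1-V_r\ge g_1 .\tag{3}$$

The next lemma is the usual convexity argument for thresholds (compare [4], [8]).

**Lemma 2.** *Let $k$ be convex on $[0,1]$ with $k(1)<0$. If $y<y'$ and $k(y')\ge0$, then*
$$k(y)\ge k(y')+(y'-y)|k(1)|.$$
*In particular, $\max(k,0)$ is nonincreasing. This applies to $D_1(x,\cdot)$, $D_r(x,\cdot)$, $D_r(\cdot,y)$ and $(V_r-V_1)(\cdot,y)$.*

*Proof.* The chord slope on $[y,y']$ is at most $(k(1)-k(y'))/(1-y')\le k(1)$. Each listed function is a convex function minus an affine one. Their values at $1$ are at most $-e$, $C_l-R_l$, $C_l-R_l$ and $-R_h$, respectively. ∎

We next compare the two bets. As in [5], an ordering statement and an auxiliary bound are proved by a joint induction.

**Lemma 3.** *We have*
$$I_1(y)\le\beta m(1-y)\quad\text{for all }y,\tag{4}$$
$$V_1(x,y)-V_2(x,y)\ge n(x-y)\quad\text{for }x\ge y.\tag{5}$$

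*Proof.* We use value iteration, at every stage of which (2), (3) and Lemma 2 hold. Inequality (4) holds for the initial function zero.

Suppose (4) holds for the current iterate, and let $x>y$. By (2),
$$V_1-V_2=(m+n)(x-y)+\big[(1-y)I_0(x)-(1-x)I_0(y)\big]+\big[yI_1(x)-xI_1(y)\big].$$
Concavity gives $I_s(x)\ge\frac{1-x}{1-y}I_s(y)$. Hence the first bracket is nonnegative, and the second is at least $-\frac{x-y}{1-y}I_1(y)\ge-m(x-y)$. This proves (5) at the current stage.

The next iterate is $V_b+D$, where $D=\max_aD_a\ge0$. By (5), $D(\lambda_1,\cdot)=\max(0,D_1,D_r)(\lambda_1,\cdot)$ on $[0,\lambda_1]$. By Lemma 2, it is nonincreasing there. Since $V_b$ is biaffine, the function $I_1$ of the next iterate is
$$\beta\big[(1-y)D(\lambda_1,\lambda_0)+yD(\lambda_1,\lambda_1)-D(\lambda_1,Ty)\big]\le\beta(1-y)D(\lambda_1,\lambda_0).$$
At $(\lambda_1,\lambda_0)$ we have $D\le\max(0,h_1,h_r)$ and $h_1\le m$. There are three cases.

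- If $(R_h+C_h)\lambda_1\ge C_h$, then $h_r\le h_1$ at this point.
- If $(R_l+C_l)\lambda_1\ge C_l$, then $h_r\le C_l<m$ at this point.
- Otherwise, all rewards are nonpositive on the invariant square $[0,\lambda_1]^2$. Every iterate then vanishes there, so $I_1=0$.

In each case (4) holds for the next iterate. Passing to the limit completes the proof. ∎

For $\theta\ge0$, define
$$p_\theta=\frac{p+\theta(1-p)}{1+\theta(1-p)} .\tag{6}$$
This map adds $\theta$ to the odds $p/(1-p)$. It extends continuously to $[0,1]\times[0,\infty]$ with $p_\infty=1$.

**Lemma 4.** *Suppose $f\le e$. Let $J$ be the value of any plan, and put $k=J-V_b$. Then, for $0\le\theta<\infty$,*
$$\big(1+\theta(1-x)\big)\big(1+\theta(1-y)\big)\,k(x_\theta,y_\theta)\le k(x,y).$$

*Proof.* Write $\bar x=1-x$, $\bar y=1-y$ and $k_{st}=k(s,t)$. Since $k$ is biaffine, the left side equals
$$k(x,y)+\theta\bar x\bar y\,(k_{10}+k_{01})+\big[\theta(x\bar y+\bar xy)+\theta^2\bar x\bar y\big]k_{11}.$$
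If the plan begins with $B_a$, then $k\le h_a$ by (3). The table gives $k_{11}\le0$ and $k_{10}+k_{01}\le\max\{f-e,\,2(C_l-R_l),\,0\}=0$. ∎

### B. Properties of the decision regions

The decision region of $B_a$ is the closed set $\Phi_a=\{V=V_a\}$. Reflection in the diagonal exchanges $\Phi_1$ and $\Phi_2$, and it preserves $\Phi_b$ and $\Phi_r$.

**Definition 1.** The *trace* of $\Phi_a$ is $\{t:(t,t)\in\Phi_a\}$. A set is *contractible* if it can be continuously shrunk to a point within itself. Such a set is path connected and simply connected.

**Theorem 1.** *There are continuous functions $\varphi,\psi:[0,1]\to(0,1)$ such that $V_1-V_b$ has the sign of $\varphi(x)-y$, and $V_1-V_r$ has the sign of $x-\psi(y)$. The function $\varphi$ is constant or strictly monotone, and $\psi\le C_h/(R_h+C_h)<1/2$. Furthermore,*
$$\Phi_1=\{(x,y):\ x\ge y,\ \ x\ge\psi(y),\ \ y\le\varphi(x)\}.\tag{7}$$

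*Proof.* The functions $D_1(x,\cdot)$ and $(V_r-V_1)(\cdot,y)$ are positive at $0$ and negative at $1$. By Lemma 2, each has exactly one zero. These zeros define $\varphi$ and $\psi$, which are continuous because their graphs are closed in the square. The bound on $\psi$ follows from (3), and (7) follows from (5).

If $\varphi(x)=\varphi(x')=y$ with $x\ne x'$, then the affine function $D_1(\cdot,y)$ vanishes identically, so $\varphi$ is constant. Otherwise $\varphi$ is continuous and injective, hence strictly monotone. ∎

**Theorem 2.** *Each of $\Phi_b$ and $\Phi_r$ deformation retracts onto its intersection with the diagonal. Its components are therefore contractible and correspond one to one with the components of its trace.*

*Proof.* By (5), in the triangle $y\le x$ we have
$$\Phi_b=\{D_1\le0,\ D_r\le0\},\qquad \Phi_r=\{x\le\psi(y),\ D_r\ge0\}.$$
By Lemma 2, the first set is preserved when $y$ increases to $x$, and the second is preserved when $x$ decreases to $y$. These motions fix the diagonal and extend by reflection to the whole square. Each component of a trace is an interval or a point. ∎

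### C. Structure of the optimal policy

At a vertex, $V_a=g_a+W$. Thus $B_r$, $B_1$, $B_2$ and $B_b$ are uniquely optimal at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$, respectively. To state the main theorem, put
$$H=\max_a h_a(\lambda_0,\lambda_0)\le2C_l,\qquad \omega=\min\Big\{f,\ \beta C_h,\ \frac{\beta^2m^2}{4R_h}\Big\}.$$

**Theorem 3.** *Let the parameters be admissible.*

*(a) The regions $\Phi_1$ and $\Phi_2$ are contractible. They lie in $\{x\ge y\}$ and $\{x\le y\}$, respectively.*

*(b) The region $\Phi_b$ is contractible if*
$$2C_l-C_h\le2R_l-R_h .\tag{8}$$

*(c) If (8) holds and*
$$\beta H+\omega<C_h,\tag{9}$$
*then $\Phi_r$ is also contractible. The traces of $\Phi_r$ and $\Phi_b$ are then $[0,\rho_1]$ and $[\rho_2,1]$ with $0<\rho_1\le\rho_2<1$, and both bets are optimal at $(t,t)$ for $\rho_1<t<\rho_2$.*

*Proof of (a).* By (7) and symmetry, it suffices to contract $\Phi_1$. Let $E=\{1\}\times[0,\varphi(1)]\subset\Phi_1$. If $\varphi$ is nondecreasing, moving every point to the right deforms $\Phi_1$ onto the segment $E$.

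Suppose instead that $\varphi$ is strictly decreasing, with fixed point $x^*$. Put $\gamma(x)=(x,\varphi(x))$ and $\Gamma=\gamma([x^*,1])$. Move each $(x,y)\in\Phi_1$ horizontally to the abscissa $\max\{x':\varphi(x')\ge y\}$. By (7), this deforms $\Phi_1$ onto $E\cup(\Gamma\cap\Phi_1)$.

On $\Gamma$ we have $V_1=V_b\ge V_2$, so $\gamma(x)\in\Phi_1$ exactly when $D_r(\gamma(x))\le0$. We will prove that
$$D_r(\gamma(x))>0\ \Longrightarrow\ D_r(\gamma(x'))>0\qquad(x^*\le x'\le x).\tag{10}$$
Then $\Gamma\cap\Phi_1$ is a subarc ending at $\gamma(1)$. Its union with $E$ is an arc, which proves (a).

Assume the left side of (10), and put $y=\varphi(x)$. Idling is uniquely optimal at $(x,y)$, so $x<1/2$ by Theorem 1.

*Step 1: comparing points of $\Gamma$.* Let $x^*\le x'<x$ and $y'=\varphi(x')$, so that $y<y'\le x'<x$. By (2) and (4), $D_1(1,y)\ge-ey$. The affine function $D_1(\cdot,y)$ vanishes at $x$. Together with Lemma 2 applied to $D_1(x',\cdot)$, this gives
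$$e(y'-y)\le D_1(x',y)=-\frac{x-x'}{1-x}D_1(1,y)\le\frac{ey(x-x')}{1-x}.$$
Both $x'$ and $y$ are less than $1-x$. Hence $x'y'\le xy$ and $y'-y\le x-x'$.

Let $\pi_1=x+y-2xy$ and $\pi_2=xy$ be the probabilities of exactly one and exactly two good channels. We have
$$\pi_1(x,y)-\pi_1(x',y')=(x-x')(1-2y')-(y'-y)(1-2x)\ge0 .$$
So neither $\pi_1$ nor $\pi_2$ is larger at $\gamma(x')$ than at $\gamma(x)$. A symmetric biaffine function $k$ equals $k_{00}+(k_{10}-k_{00})\pi_1+(k_{11}-k_{00})\pi_2$. Therefore
$$k(\gamma(x'))\le k(\gamma(x))\quad\text{whenever }k_{10},k_{11}\ge k_{00}.\tag{11}$$
By Lemma 1, this applies to $k=V_b$.

*Step 2: some optimal plan at $(x,y)$ has a symmetric value.* If $V(x,y)=0$, idling forever is such a plan. Otherwise an optimal policy idles for some number $j\ge1$ of slots and then transmits at $(x_j,y_j)=(T^jx,T^jy)$, where $x_j\ge y_j$. If $B_b$ is optimal there, we obtain a plan with the symmetric value $\beta^jV_b(T^j\cdot,T^j\cdot)$.

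Suppose $B_b$ is not optimal there. Then $B_1$ is optimal and $y_j<\varphi(x_j)$. The function $p\mapsto T^jp-p$ is nonincreasing. So $x_j\ge x$ would give $y_j\ge y=\varphi(x)\ge\varphi(x_j)$, which is impossible. Hence $x'=\max(x_j,x^*)$ lies in $[x^*,x]$, and $(x_j,y_j)\le\gamma(x')$ coordinatewise. Monotonicity and (11) now give the contradiction
$$V(x,y)\le V_1(x_j,y_j)\le V_1(\gamma(x'))=V_b(\gamma(x'))\le V_b(x,y)<V(x,y).$$

*Step 3: proof of (10).* Let $J$ be the value of the plan from Step 2, and put $k=V_b-J$. Since $J\le V_r$, we have $k_{10}\ge R_l-C_l>0$ and $k_{11}\ge2R_l>0$. Since $k(\gamma(x))<0$, we must have $k_{00}<0$. Thus (11) applies, and $D_r(\gamma(x'))\ge-k(\gamma(x'))>0$.

*Proof of (b).* Condition (8) says $f\le e$. A belief lies in $\Phi_b$ exactly when $J-V_b\le0$ there for every plan. By Lemma 4, the maps $(x,y)\mapsto(x_\theta,y_\theta)$ preserve $\Phi_b$. As $\theta$ runs from $0$ to $\infty$, they contract it to $(1,1)$.

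*Proof of (c).* Applying Lemma 2 in each coordinate gives
$$D_r(t,t)\ge0\ \Longrightarrow\ D_r(t',t')>0\qquad(t'<t).\tag{12}$$
Suppose the trace of $\Phi_r$ is not an interval. Let $t$ be the right endpoint of one of its gaps, and let $t'<t$ lie in that gap. By (12), $B_1$ is optimal at $(t',t')$, and it is strictly better than $B_r$. Letting $t'\uparrow t$ shows that $D_1(t,t)\ge0$. Put $v=t/(1-t)$ and $v'=t'/(1-t')$. Theorem 1 gives $v\le C_h/R_h$.

Let $J$ be the value of a plan that is optimal at $(t,t)$ and begins with $B_r$. Let $J'$ be the value of a plan that is optimal at $(t',t')$ and begins with $B_1$. Then $k=J-J'$ satisfies $k(t,t)\ge0>k(t',t')$. We have
$$\frac{k(t,t)}{t(1-t)}=\frac{k_{00}}{v}+k_{10}+k_{01}+k_{11}v,$$
and the same identity holds at $t'$. Subtracting them yields
$$k_{00}<vv'k_{11}.\tag{13}$$

To bound $k_{00}$, write $J(x,y)=\beta K(Tx,Ty)$, where $K$ is the value of a plan that is optimal at $(Tt,Tt)$. At that point $K\ge V_b$. Since $\lambda_0\le Tt<1$, Lemma 4 gives $K\ge V_b$ at $(\lambda_0,\lambda_0)$ as well. By (3), $J(0,0)\ge\beta V(\lambda_0,\lambda_0)-\beta H$. Also $J'(0,0)\le-C_h+\beta V(\lambda_0,\lambda_0)$. Hence
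$$k_{00}\ge C_h-\beta H .$$

To bound $k_{11}$, note that $J'(\cdot,t')\le V_1(\cdot,t')$ are affine functions that agree at the interior point $t'$. So $J'(1,t')=V_1(1,t')$. Using $J'(1,0)\le V_1(1,0)$ and
$$V_1(1,t')=(1-t')V_1(1,0)+t'V_1(1,1)-I_1(t'),$$
we get $J'(1,1)\ge V_1(1,1)-I_1(t')/t'$. Also $J(1,1)\le V_r(1,1)=V_1(1,1)-R_h$. Hence
$$k_{11}\le I_1(t')/t'-R_h .$$

Insert both bounds in (13) and let $t'\uparrow t$:
$$C_h-\beta H\le v^2\big(I_1(t)/t-R_h\big).\tag{14}$$
By (4), the right side is at most $\beta mv-R_hv^2$. This is at most $\beta^2m^2/(4R_h)$, and it is at most $\beta C_h$ because $mv\le C_h$. Moreover, $D_1(t,t)\ge0$ and (8) give
$$tI_1(t)\le(1-t)f-te\le(1-t)^2f,$$
so the right side of (14) is also at most $f$. This contradicts (9).

The trace of $\Phi_r$ is therefore an interval. Theorem 2, part (b) and (12) give the remaining assertions. ∎

Condition (9) holds for all $\lambda_0<\lambda_1$ if $C_h>(1+\beta)C_l$, and also if $\beta\le1/3$. Part (c) covers the baseline rates $(R_h,R_l,C_h,C_l)=(3,2,1.2,0.8)$ of [1] whenever $\lambda_0\ge0.1$ and $\beta\le0.9$. In that case $f=0.4<e=1$, $H\le1.04$ and $\omega\le0.2187$.

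## IV. Disconnected Decision Regions

### A. The balanced region

The next theorem shows that (8) cannot be replaced by any weaker condition on $e$, $f$ and $\beta\in(0,1)$.

**Theorem 4.** *Let $\beta\in(0,1)$ and $f>e>0$. There are admissible parameters with these values, and with $0<\lambda_0<\lambda_1<1$, for which $\Phi_b$ is disconnected. It remains disconnected under small changes of all parameters.*

*Proof.* First take $\lambda_0=0$ and $\lambda_1=1$, so that the states never change. At a belief $(s,y)$ with $s\in\{0,1\}$, an action that does not use channel 2 leaves the belief unchanged. It is therefore optimal to use channel 2 either immediately or never. Comparing these two options with full information gives
$$I_0(y)=\beta\min\Big\{(1-y)C_h,\ \frac{yR_h}{1-\beta}\Big\},\qquad I_1(y)=\beta\min\Big\{(1-y)m,\ \frac{ye}{1-\beta}\Big\}.\tag{15}$$
Put $v=t/(1-t)$. For $(1-\beta)C_h/R_h\le v\le(1-\beta)m/e$, equation (2) becomes
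$$\frac{D_1(t,t)}{(1-t)^2}=f-\beta C_h+(f-e)v-\frac{ev^2}{1-\beta}.\tag{16}$$

Choose $C_h$ with $0<\beta C_h-f<(1-\beta)(f-e)^2/(4e)$. The quadratic (16) then has roots $0<v_1<v_2$. Set $C_l=(C_h+f)/2$ and $R_l=(R_h+e)/2$. For large $R_h$, the parameters are admissible, $C_h/R_h<v_1$, and $(1-\beta)m/e>v_2$.

By (16) and Theorem 1, $B_b$ is uniquely optimal at $(t,t)$ for $C_h/R_h<v<v_1$. It is strictly suboptimal for $v_1<v<v_2$, and it is uniquely optimal at $(1,1)$. By Lemma 1, these strict inequalities at three fixed beliefs survive small changes of the parameters, including $\lambda_0$ and $\lambda_1$. Theorem 2 completes the proof. ∎

For example, take $\lambda_0=0$, $\lambda_1=1$, $\beta=1/2$ and $(R_h,R_l,C_h,C_l)=(98,50,44,29)$. Then (16) equals $-4(v-1)(v-2)$. Along the diagonal the optimal action is idle, then balanced, then a bet, then balanced again. The three thresholds are approximately $0.172$, and exactly $1/2$ and $2/3$.

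By (15), the function $V_1(0,y)=-C_h+\overline W(0,y)-I_0(y)$ has a corner. This disproves [1, Lemma 1].

### B. The idle region

**Theorem 5.** *There is a nonempty open set of admissible parameters for which $\Phi_r$ is disconnected.*

The construction uses a trade-off familiar from joint replenishment of inventories. Two bad channels can be tested together at a reduced cost, or at staggered times. We tune $C_l$ until the two options nearly tie, and we show that an idle slot separates their starting times.

*Proof. A limiting model.* Take
$$R_h=1,\quad R_l=\tfrac12,\quad C_h=c=\tfrac14,\quad C_l=d\in[c/2,c],\quad \lambda_1=1,\quad \lambda_0=1-q,$$
where $q=\exp(-\mu)$ and $\mu>0$ is small. Then $m=\frac12+d$. Define the cost of a slot as one minus its reward.

Once a good channel is seen, betting on it costs zero forever. So we need only consider *schedules*, meaning action sequences that are followed until the first success. Each slot before the first success costs $1$, plus a fee of $c$ for a bet or $2d$ for $B_b$. The slot of the first success costs $m$ if $B_b$ finds exactly one good channel, and it costs zero otherwise.

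The schedules form a compact product space. Their discounted costs are continuous on this space and increase with $\beta$. Hence, as $\beta\uparrow1$, the quantity $(1-\beta)^{-1}-V_a$ tends to the least undiscounted cost of a schedule beginning with $B_a$. This least cost is finite and attained. It is continuous in $d$, because multiplying $d$ by $1+\varepsilon$ multiplies every cost by a factor in $[1,1+\varepsilon]$. Inequalities (3) and (5) pass to the limit.

We work in this undiscounted model. Suppose both channels were seen to be bad in slot $0$, and charge $1$ for that slot. Let $U$ be the least total cost. Until the first transmission, both beliefs in slot $i$ equal $t_i=1-q^i$.

If the channels were last used in slots $i_1$ and $i_2$, the probability of no success so far is $q^{i_1+i_2}$. If the next transmission is $B_b$ in slot $i$, the probability of paying $m$ there is $q^i(q^{i_1}+q^{i_2}-2q^i)$.

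Idling until slot $i$, using $B_b$, and then continuing optimally costs
$$\Lambda(i)=i+2dq^{2i}+2mq^i(1-q^i)+q^{2i}U\ \ge\ U .$$
Call $d$ *synchronous* if equality holds for some $i\ge1$, and let $L$ be the least such $i$. All estimates below are for $\mu\to0$, uniformly over synchronous $d$.

For synchronous $d$, the number $U$ is the minimum over $i$ of
$$\frac{i+2dq^{2i}+2mq^i(1-q^i)}{1-q^{2i}}=\frac{i+2d}{1-q^{2i}}+O(1),$$
and the minimum is attained at $L$. Put $L_*=\sqrt{2d/\mu}$. For $z>0$,
$$\frac1z+\frac12\le\frac1{1-\exp(-z)}\le\frac1z+\frac12+\frac z{12}.$$
Comparing $i=L$ with $i=\lceil L_*\rceil$ therefore gives $(L-L_*)^2/(2L)=O(1)$, so $L\sim L_*$. Next,
$$\Lambda(i+1)-\Lambda(i)=1+O(\mu)-q^{2i}(1-q^2)U$$
is nonpositive at $i=L-1$ and nonnegative at $i=L$. Writing $\tau=\mu L$, we obtain
$$\mu L^2=2d+o(1),\qquad \tau\to0,\qquad U=\frac1{2\mu}+L+O(1).\tag{17}$$
Finally, define
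$$G(i)=c(q^i+q^{2i})-2dq^{2i}-2mq^i(1-q^i).$$
This will be the saving from merging two bets into one balanced transmission.

*Step 1: if $d$ is synchronous and $\mu$ is small, then $G(L)\ge\tau/100$.*

For $0<\ell<L$, bet on channel 1 in slots $L,2L,\dots$ and on channel 2 in slots $L+\ell,2L+\ell,\dots$. Summing geometric series, this schedule costs
$$F(\ell)=L+q^L(1-q^\ell)(\ell+c)+q^\ell\,\frac{q^L(\ell+c)+q^{2L}(L-\ell+c)}{1-q^{2L}} .$$
Define $F(0)$ by the same formula. Then $F(0)=U+G(L)/(1-q^{2L})$, and
$$F(\ell)-F(0)=(1-q^\ell)\big[q^L(\ell+c)+L-F(0)\big]+\frac{\ell q^{\ell+L}}{1+q^L}.$$

Suppose $G(L)<\tau/100$. Since $G(L)=2(c-d)+O(\tau)$ and $d\le c$, we have $G(L)=O(\tau)$. Thus $F(0)=U+O(1)$ and $F(0)\le U+1/200+o(1)$. By (17), the bracket equals $\ell-1/(2\mu)+O(1)$. Expanding the two terms gives
$$F(\ell)-F(0)=\Big(-\frac\ell2+\frac{5\mu\ell^2}4\Big)+\Big(\frac\ell2-\frac{\mu\ell^2}2-\frac{\mu\ell L}4\Big)+O(\tau)=\frac{\mu\ell(3\ell-L)}4+O(\tau).$$
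For $\ell=\lfloor L/6\rfloor$, this is $-d/24+o(1)\le-1/192+o(1)$. Hence $F(\ell)<U$, a contradiction.

*Step 2: if $d$ is synchronous and $\mu$ is small, no optimal schedule makes its first transmission a bet in a slot $s\ge L-1$.*

Suppose one does, and say the bet is on channel 1. By (5), an optimal schedule never bets on the channel with the strictly smaller belief. So its second transmission, in a slot $i=s+j$ with $j\ge1$, uses channel 2.

The expected cost from slot $i$ onward is $Y=U-s-q^s(j+c)$. Advance the whole schedule by one slot. By the probabilities listed above, $Y$ grows by a factor of at most $q^{-2}$. Thus $U\le s-1+q^{s-1}(j+c)+q^{-2}Y$. Rearranging and using (17),
$$(q^{-2}-1)(s-L)+(q^{-2}-q^{-1})q^s(j+c)\le O(\mu).$$
Since $s\ge L-1$, this forces first $s=L+O(1)$ and then $j=O(1)$.

If the second transmission were $B_b$, omitting the first would change the cost by
$$\Lambda(i)-U=(1-q^s)(j+mq^i)-cq^s=-c+o(1)<0 .$$
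So the second transmission is a bet on channel 2. By (5), the third transmission, in some slot $i+k$, uses channel 1.

Now move only the first bet, to a slot $\sigma$ with $1\le\sigma<i$. The cost becomes
$$Z(\sigma)=\sigma+q^\sigma(i-\sigma+c+A)+A',$$
where $A$ and $A'$ do not depend on $\sigma$. Here $A=q^i(k+c)$, with $mq^{i+k}$ added if the third transmission is $B_b$. In particular, $q^sA\le U+1=O(1/\mu)$. Treating $\sigma$ as real, on $[s-1,i]$ we have
$$Z''(\sigma)=q^\sigma\big[2\mu+\mu^2(i-\sigma+c+A)\big]=O(\mu).$$
Optimality gives $Z(s)\le Z(s-1)$, so $Z'\le0$ somewhere in $[s-1,s]$. Since $j=O(1)$, it follows that $Z(i)-Z(s)\le O(\mu)$.

Replacing the first two bets by $B_b$ in slot $i$ gives a schedule of cost exactly $Z(i)-G(i)$. This cost is at least $U=Z(s)$, so $G(i)\le O(\mu)$. As $i=L+O(1)$, we also get $G(L)\le O(\mu)$. This contradicts Step 1, because $\tau/\mu=L\to\infty$.

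*Step 3: choosing $d$.* Fix $\mu$ small enough for Steps 1 and 2. The set of synchronous $d$ is closed, because $U$ is continuous in $d$ and $\Lambda(i)\ge i$. It contains $c/2$: there $e=f=0$, so by (3) $B_b$ is at least as good as a bet on the diagonal. It does not contain $c$: there $G(L)=(c-2m)q^L(1-q^L)<0$, contrary to Step 1.

Let $d^*<c$ be the largest synchronous value, and fix its $L$. At $d^*$, idling through slot $L-1$ is optimal. In slot $L-1$, the minimality of $L$ excludes $B_b$, and Step 2 excludes the bets. So $B_r$ is uniquely optimal at $(t_{L-1},t_{L-1})$.

Take $d$ slightly larger than $d^*$. This unique optimality persists. So does the conclusion of Step 2 for the fixed $L$: a first transmission in slot $s$ forces a cost of at least $s$, so only finitely many strict inequalities are involved. Since $d$ is not synchronous, every optimal schedule now bets before slot $L-1$. Hence $B_r$ is strictly suboptimal at $(t_s,t_s)$ for some $1\le s<L-1$.

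The strict inequalities at these two beliefs persist for some $\beta<1$. By Lemma 1, they then hold on an open set of nearby admissible parameters, with $R_l>1/2$ and $\lambda_1<1$. On that set the trace of $\Phi_r$ contains $0$ and $t_{L-1}$ but omits $t_s$. Theorem 2 completes the proof. ∎

## V. More Than Two Channels

Consider $N$ independent two-state channels. An action is a set $S\subseteq[N]=\{1,\dots,N\}$. It reveals the channels in $S$ and earns a reward $g_S(\mathbf p)$ that is affine in the belief $\mathbf p$. In the model of [3], the channels are identical and positively correlated, and
$$g_S(\mathbf p)=\sum_{i\in S}\big[(R_{|S|}+C_{|S|})p_i-C_{|S|}\big].$$
There $R_k>C_k$, the sequences $R_k$ and $C_k$ strictly decrease, and $kR_k$ and $kC_k$ strictly increase.

For nonempty $A\subseteq[N]$, let $\mathbf t_A$ be the belief equal to $1/|A|$ on $A$ and to $1$ elsewhere.

**Theorem 6.** *(a) Suppose that $g_S(\mathbf t_A)\le g_{[N]}(\mathbf t_A)$ for all $S$ and all nonempty $A$. Then $\Phi_{[N]}$ is contractible for every $\beta\in[0,1)$ and arbitrary, possibly different, transition probabilities of the channels.*

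*(b) For every $N\ge2$ and $\beta\in(0,1)$, the model of [3] has a nonempty open set of rates and transition probabilities for which $\Phi_{[N]}$ is disconnected.*

For the model of Section II, the hypothesis of (a) is exactly (8). For any $N$, it holds when all $R_k$ and $C_k$ are close enough to positive constants $R$ and $C$ with $R>(N-1)C$.

*Proof of (a).* Let $J$ be the value of a plan beginning with $S$, and put $k=J-V_{[N]}$. This function is affine in each coordinate. At a vertex $s\in\{0,1\}^N$, the next belief does not depend on the action, so $k(s)\le(g_S-g_{[N]})(s)$.

Apply (6) to each coordinate of $\mathbf p$. Then $k(\mathbf p_\theta)$ is a positive multiple of $\sum_sw_\theta(s)k(s)$, where
$$w_\theta(s)=\prod_{i:\,s_i=1}\big(p_i+\theta(1-p_i)\big)\prod_{i:\,s_i=0}(1-p_i).$$
Let $A_s=\{i:s_i=0\}$, and let $s^i$ be $s$ with coordinate $i$ set to $1$. The average of $s^i$ over $i\in A_s$ is $\mathbf t_{A_s}$. Hence
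$$\frac{d}{d\theta}\sum_sw_\theta(s)k(s)=\sum_sw_\theta(s)\sum_{i\in A_s}k(s^i)\le\sum_{s\ne\mathbf 1}w_\theta(s)\,|A_s|\,(g_S-g_{[N]})(\mathbf t_{A_s})\le0 .$$
So the maps $\mathbf p\mapsto\mathbf p_\theta$ preserve $\Phi_{[N]}$. They contract it to $\mathbf 1$, which belongs to $\Phi_{[N]}$ by the hypothesis with $|A|=1$.

*Proof of (b).* Start with $\lambda_0=0$, $\lambda_1=1$, $kR_k=2$ and $kC_k=1$. At $\mathbf p^\circ=(\frac12,\dots,\frac12)$, every nonempty action earns $\frac12$ and idling earns $0$. By convexity in each coordinate, $[N]$ has the largest continuation value.

A nonempty proper subset $S$ has a strictly smaller continuation value. Indeed, with positive probability all channels in $S$ fail. The next action should then be idle if all the other channels are bad, and not idle otherwise, so no plan attains the full-information value. Thus $[N]$ is uniquely optimal at $\mathbf p^\circ$. This remains true if $kC_k$ increases strictly from $1$ to $1+\eta$, for a small fixed $\eta>0$.

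Now let $p_1=\max_ip_i=1-\varepsilon$. Then
$$g_{\{1\}}-g_{[N]}\ge\eta\varepsilon+3(p_1-p_2)/N .$$
The continuation value of $[N]$ is at most $2\beta/(1-\beta)$. After action $\{1\}$, we can use channel 1 forever if it is good, and channel 2 forever otherwise. This has continuation value $\beta\big(2-3\varepsilon(1-p_2)\big)/(1-\beta)$. Therefore
$$V_{\{1\}}-V_{[N]}\ge\eta\varepsilon+\frac{3(p_1-p_2)}N-\frac{3\beta\varepsilon}{1-\beta}\,(\varepsilon+p_1-p_2)>0$$
for a sufficiently small fixed $\varepsilon\in(0,\frac12)$.

By symmetry, $\Phi_{[N]}$ misses the compact set $\{\max_ip_i=1-\varepsilon\}$. This set separates $\mathbf p^\circ$ from $\mathbf 1$. The strict inequalities on this set and at $\mathbf p^\circ$ survive small changes of the parameters. We may therefore make $kR_k$ strictly increasing and take $0<\lambda_0<\lambda_1<1$. The assumptions of [3] then hold, and both $\mathbf p^\circ$ and $\mathbf 1$ lie in $\Phi_{[N]}$. ∎

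## VI. Conclusion

The structure theorem of [1] holds for the two betting regions for all admissible parameters, and it fails in general for the balanced and idle regions. Condition (8) restores it for the balanced region and is sharp in terms of $e$, $f$ and $\beta$. Conditions (8) and (9) together restore the whole theorem.

We do not know whether (9) is needed once (8) holds, since the examples of Theorem 5 are built near $e=0$. The largest possible number of components also remains open, as does the connectedness of the other regions when $N\ge3$.
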